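# Sharp Width of Regularized Regression with Random ReLU Zonal Translation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many nodes, chosen without seeing the data, a zonal translation network with activation $t_+^k$ needs in order to match its infinite-width kernel. The input distribution on the sphere is arbitrary. If $\mathcal N(\lambda)$ is its effective dimension at regularization level $\lambda$, the answer is $\mathcal N(\lambda)^{2k/(2k+1)}\lambda^{-1/(2k+1)}$. Uniform random nodes achieve this width in every dimension, up to logarithmic factors that do not grow with the dimension. No data-independent choice of nodes does better in the worst case. In each fixed dimension we find the exact order, without logarithms. For the ReLU, a target in the kernel space and $\mathcal N(\lambda)=O(\lambda^{-\gamma})$, the optimal rate from $m$ samples therefore takes $m^{(1+2\gamma)/(3+3\gamma)}$ nodes, up to logarithms. This is at most $\sqrt m$, whereas the known sufficient width $m^{1/(1+\gamma)}$ is at least $\sqrt m$.

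**Keywords:** regularized regression; zonal translation network; random features; Marcinkiewicz–Zygmund inequality; K-functional; effective dimension

**MSC:** 41A25, 41A17, 62G08

## 1. Introduction

A neural network with a frozen hidden layer is a finite-dimensional kernel method, and its cost is governed by its width. This paper asks how wide such a network must be to learn as well as the kernel it discretizes.

Let $\rho$ be a distribution on $S^{d-1}\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. We wish to estimate $f_\rho$ in $L^2(\rho_X)$ from $m$ independent observations. A system $\Omega$ of nodes $w_1,\dots,w_N\in S^{d-1}$ and weights $\mu_i\ge0$ defines the zonal translation network
$$H_\Omega=\Big\{F=\sum_{i=1}^Nc_i\mu_i\phi_{w_i}\Big\},\qquad \phi_w(x)=\phi(w\cdot x),\qquad \|F\|_\Omega^2=\min\sum_{i=1}^N\mu_ic_i^2,$$
where the minimum is over all representations of $F$. With $\sigma$ the uniform probability measure on the sphere, its reproducing kernel and the infinite-width kernel are
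$$K_\Omega(x,x')=\sum_i\mu_i\phi_{w_i}(x)\phi_{w_i}(x'),\qquad K(x,x')=\int\phi_w(x)\phi_w(x')\,d\sigma(w).$$
Let $T_\Omega$ and $T$ be their integral operators on $L^2(\rho_X)$. The *effective dimension* is $\mathcal N(\lambda)=\operatorname{tr}T(T+\lambda)^{-1}$.

Building on [2,3], Ran, Sheng and Wang [1] studied regularized regression in such spaces when the nodes satisfy quadrature and Marcinkiewicz–Zygmund (MZ) conditions. Their aim was an estimate that holds for arbitrary $\rho_X$ and is independent of $d$, and they suggested that random nodes might serve as well. Their estimate contains the K-functional of the finite network, whose decay is assumed. It therefore leaves open how many nodes are needed.

For random nodes this is the question of the number of random features [4]. Suppose that $f_\rho$ lies in the space $H_K$ of $K$ and that $\mathcal N(\lambda)=O(\lambda^{-\gamma})$. The kernel method then has squared error $O(m^{-1/(1+\gamma)})$ [5]. Rudi and Rosasco [6] showed that $m^{1/(1+\gamma)}\log m$ random features preserve this rate. Fewer suffice when one has a good bound for the *leverage function*
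$$\tau_\lambda(w)=\langle\phi_w,(T+\lambda)^{-1}\phi_w\rangle,$$
or can sample from it [6–8]. But $\tau_\lambda$ depends on $\rho_X$, and its size remains a parameter of the analysis even in recent work [9].

For Lebesgue measure in a fixed dimension, fixed and random ReLU$^k$ nodes are known to be essentially optimal [10]. Precise error formulas are also available under concentration assumptions on the eigenfunctions [11]. For the ReLU and an arbitrary marginal, we know of no earlier improvement of the trivial bound $\tau_\lambda=O(1/\lambda)$. The closest result is that of Erdélyi, Musco and Musco [12], who bounded the leverage of Fourier features for arbitrary data on the line.

We take $\phi(t)=a_dt_+^k$, where $k\ge1$ is an integer and $a_d$ is chosen so that $K(x,x)=1$. Put
$$W(D,\lambda)=D^{\frac{2k}{2k+1}}\lambda^{-\frac1{2k+1}}.\tag{1}$$
The paper makes two contributions. First, we show that $\tau_\lambda$ is controlled by $W(\mathcal N(\lambda),\lambda)$ for every marginal in every dimension. Hence about this many random nodes satisfy an MZ inequality and reproduce the K-functional of $K$. Second, we prove that this width cannot be reduced, and we obtain the joint convergence rate in $m$ and $N$.

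Section 2 states the properties of the network and Section 3 the learning rates. Section 4 collects lemmas, and Section 5 contains the proofs.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\sim$ depend only on $k$. Unmarked norms and inner products are those of $L^2(\rho_X)$, and $\preceq$ is the positive semidefinite order. We write $g$ for a standard Gaussian vector and put $\nu=k+\frac12$.

## 2. Some Properties of the Random Translation Network

### 2.1. The Leverage Function

The mean of $\tau_\lambda$ is $\mathcal N(\lambda)$, and $\mathcal N(\lambda)\le1/\lambda$ because $\operatorname{tr}T=1$. The next theorem is our main estimate.

**Theorem 2.1.** *For every $d$, every probability measure $\rho_X$ on $S^{d-1}$, every $\lambda>0$ and every $p\in\{1,2,\dots,\infty\}$,*
$$\|\tau_\lambda\|_{L^p(\sigma)}\le C\min(p,d)^k\,W(\mathcal N(\lambda),\lambda).\tag{2}$$

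The theorems and propositions of Sections 2 and 3 are proved in Section 5.

### 2.2. The K-Functional and the Marcinkiewicz–Zygmund Inequality

We use the K-functional in its squared form,
$$\mathcal A_\Omega(f,\lambda)=\inf_{F\in H_\Omega}\big(\|f-F\|^2+\lambda\|F\|_\Omega^2\big)=\lambda\langle f,(T_\Omega+\lambda)^{-1}f\rangle .$$
Its counterpart for $H_K$ is $\mathcal A(f,\lambda)=\lambda\langle f,(T+\lambda)^{-1}f\rangle$. We call $\Omega$ *uniformly random* if it consists of $N\ge3$ independent nodes with law $\sigma$ and weights $1/N$.

**Theorem 2.2.** *Let $\Omega$ be uniformly random, $0<\lambda\le1$ and $D\ge\max(1,\mathcal N(\lambda))$.*

*(i) If*
$$N\ge C\min(d,\log N)^k\,W(D,\lambda),\tag{3}$$
*then*
$$\mathbb E\,\mathcal A_\Omega(f,\lambda)\le10\,\mathcal A(f,\lambda)\qquad\text{for every }f\in L^2(\rho_X).\tag{4}$$

*(ii) Let $\varepsilon,\delta\in(0,1)$ and $N\ge C\varepsilon^{-2}\min(d,\log(N/\delta))^k\,W(D,\lambda)\log(2D/\delta)$. With confidence $1-\delta$, all functions $G(w)=\langle h,\phi_w\rangle$, $h\in L^2(\rho_X)$, satisfy*
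$$\Big|\frac1N\sum_{i=1}^NG(w_i)^2-\int G^2d\sigma\Big|\le\varepsilon\Big(\int G^2d\sigma+\lambda\|h\|^2\Big).\tag{5}$$

**Corollary 2.1.** *Let $\mathbf K$ and $\mathbf K_\Omega$ be the kernel matrices of $n$ points of $S^{d-1}$, and let $\kappa>0$ be the least eigenvalue of $\mathbf K$. If $\Omega$ is uniformly random and $N\ge Cn\kappa^{-1/(2k+1)}\log^{k+1}(N/\delta)$, then $\frac12\mathbf K\preceq\mathbf K_\Omega\preceq\frac32\mathbf K$ with confidence $1-\delta$.*

*Proof.* Apply (5) to the empirical measure with $D=n$, $\lambda=\kappa/n$ and $\varepsilon=1/4$. ∎

The usual matrix Chernoff argument requires about $n/\kappa$ nodes (see e.g. [13]).

### 2.3. The Exact Width in a Fixed Dimension

Consider random systems $\Omega$ with an arbitrary joint law of nodes and weights, subject only to $\sum\mu_i\le1$. Deterministic systems are included. Let $N^*(D,\lambda)$ be the least $N\geq1$ for which one such law satisfies (4) for all marginals with $\mathcal N(\lambda)\le D$.

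**Theorem 2.3.** *Fix $d\ge3$. For $0<\lambda\le1$ and $D\ge D_0(d,k)$,*
$$N^*(D,\lambda)\sim\min\Big\{W(D,\lambda),\ \lambda^{-\frac{d-1}{d-1+2k}}\Big\},\tag{6}$$
*with constants depending on $d$ and $k$. Uniformly random nodes attain this order.*

## 3. Convergence Rate of the Regularized Regression

### 3.1. Learning Framework

Given a sample $z=\{(x_i,y_i)\}_{i=1}^m$ independent of $\Omega$, let
$$f_{z,\lambda}=\arg\min_{F\in H_\Omega}\Big(\frac1m\sum_{i=1}^m(y_i-F(x_i))^2+\lambda\|F\|_\Omega^2\Big).$$
Let $\bar f_{z,\lambda}$ be its truncation to $[-M,M]$. Expectations are taken over both $z$ and $\Omega$.

### 3.2. Error Decomposition

**Proposition 3.1.** *For uniformly random $\Omega$ and every $\lambda>0$,*
$$\mathbb E\|\bar f_{z,\lambda}-f_\rho\|^2\le4\,\mathbb E\mathcal A_\Omega(f_\rho,\lambda)+12M^2\frac{\mathcal N(\lambda)}m .$$

Under (3) the right side is at most $40\mathcal A(f_\rho,\lambda)+12M^2\mathcal N(\lambda)/m$. This bound no longer involves the nodes.

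### 3.3. The Convergence Rate

Take $M=1$, $0<\beta\le1$ and $0<\gamma<1$. Let $\mathcal P_d(\beta,\gamma)$ be the class of distributions satisfying
$$\mathcal A(f_\rho,\lambda)\le\lambda^\beta,\qquad\mathcal N(\lambda)\le2\lambda^{-\gamma}\qquad(0<\lambda\le1).$$
The first condition holds with $\beta=1$ when $f_\rho$ is in the unit ball of $H_K$. Put
$$\alpha=\frac{1+2k\gamma}{1+2k}.$$
In the next two theorems the constants depend only on $k,\beta,\gamma$.

**Theorem 3.1.** *Let $\Omega$ be uniformly random, $\ell=\min(d,\log N)$ and $\lambda=\max\{m^{-1/(\beta+\gamma)},(C\ell^k/N)^{1/\alpha}\}$. For every $d$ and every $\rho\in\mathcal P_d(\beta,\gamma)$,*
$$\mathbb E\|\bar f_{z,\lambda}-f_\rho\|^2\le C'\Big(m^{-\frac\beta{\beta+\gamma}}+(\ell^k/N)^{\frac\beta\alpha}\Big).$$

**Theorem 3.2.** *Let $m,N\ge3$ and $d\ge C\log(mN)$. Suppose an algorithm chooses $N$ nodes independently of the sample, by any law not depending on $\rho$. Suppose its output $\hat f$ is a function $c_0+\sum c_i\phi_{w_i}$ with arbitrary coefficients, or the truncation of one. Then*
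$$\sup_{\rho\in\mathcal P_d(\beta,\gamma)}\mathbb E\|\hat f-f_\rho\|^2\ge\frac{c}{\log^C(mN)}\Big(m^{-\frac\beta{\beta+\gamma}}+N^{-\frac\beta\alpha}\Big).$$

### 3.4. Conclusion and Discussion

Up to logarithms, the width necessary and sufficient for the optimal rate in all dimensions is $m^{\alpha/(\beta+\gamma)}$. We add three comments.

(1) For the ReLU and $\beta=1$ the exponents of $m$ compare as follows.

| Nodes | Exponent | Limit as $\gamma\to0$ |
|---|---|---|
| Random, sufficient by [6] | $1/(1+\gamma)$ | $1$ |
| Random or best data-independent, sharp | $(1+2\gamma)/(3+3\gamma)$ | $1/3$ |
| Adapted to $\rho_X$, sufficient by [6,7] | $\gamma/(1+\gamma)$ | $0$ |

Thus faster rates need fewer random nodes, although the earlier bound asks for more. Adapting the nodes to the data still gives a polynomial saving.

(2) Quadrature exactness cannot replace randomness. A product Gauss rule of degree $\sim n$ with an even number of latitudes has $N\sim n^{d-1}$ nodes and avoids a band $|w\cdot e|\le c/n$. (Constants here depend on $d$.) Near $e$ every such network is a homogeneous polynomial of degree $k$. Let $\rho_X$ be uniform on $k+2$ points of a great circle near $e$, spaced $c'/n$ apart. The networks span at most $k+1$ dimensions on these points. By Lemma 4.1(ii), some $f$ in the unit ball of $H_K$ then has squared error at least $cN^{-(2k+1)/(d-1)}$. Random nodes give $O(N^{-(2k+1)})$ by (4).

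(3) Some questions remain open. We do not determine the logarithmic factors in high dimension, or the width for source conditions stronger than $f_\rho\in H_K$. In fixed dimension, our lower bound concerns the K-functional and not networks with unrestricted coefficients. The activations $t_+^k$ also lie outside the class with all Legendre coefficients positive that is treated in [1].

## 4. Some Lemmas

Let $a=(\mathbb E(g_1)_+^{2k})^{-1/2}$. The length and the direction of $g$ are independent, so
$$a_d^2=a^2\,\mathbb E|g|^{2k},\qquad K(x,x')=a^2\,\mathbb E\,(g\cdot x)_+^k(g\cdot x')_+^k.\tag{7}$$
Let $\Lambda$ be the set of integers $l\ge0$ such that $l\le k$ or $l-k$ is odd. The first lemma uses standard Hermite and Hadamard-power arguments (cf. [13,14]).

**Lemma 4.1.** *(i) $K(x,x')=\sum_lb_l(x\cdot x')^l$, where $b_l\ge0$ does not depend on $d$ and $b_l\ge c(1+l)^{-1-\nu}$ for $l\in\Lambda$.*

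*(ii) If $n\ge2$ points satisfy $|x_i\pm x_j|\ge\Delta$ for $i\ne j$, then $\mathbf K\succeq c(\Delta^2/\log2n)^\nu I$.*

*Proof.* Mehler's formula gives $b_l=a^2(\mathbb E(g_1)_+^kHe_l(g_1))^2/l!$. By integration by parts, the expectation is positive for $l\le k$ and equals $k!\,He_{l-k-1}(0)/\sqrt{2\pi}$ for $l>k$. Since $He_{2j}(0)^2=(2j)!\binom{2j}j4^{-j}$, (i) follows.

Each kernel $(x\cdot x')^l$ is positive semidefinite. For $l\ge2\Delta^{-2}\log2n$, the off-diagonal entries of its matrix have modulus at most $1/(2n)$, so the matrix dominates $I/2$. Summing over these $l$ gives (ii). ∎

**Lemma 4.2.** *(i) The map $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ is concave on positive trace class operators. The effective dimension $\mathcal N_n$ of the empirical measure of $n$ independent draws from $\rho_X$ satisfies $\mathbb E\mathcal N_n(\lambda)\le\mathcal N(\lambda)$.*

*(ii) Suppose $\rho_X$ is carried by $n$ sets of diameter at most $\Delta$ in a linear subspace of dimension $d'$. Then*
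$$\mathcal N(\lambda)\le n(d')^k+C\Delta^{2k+1}/\lambda .$$
*If $n=1$, then also $\mathcal N(\lambda)\le1+C\Delta^2/\lambda$.*

*Proof.* Completing the square gives
$$\operatorname{tr}A(A+\lambda)^{-1}=\min_B\big\{\|B\|_{HS}^2+\lambda^{-1}\operatorname{tr}(I-B)A(I-B)^*\big\}.\tag{8}$$
This is a minimum of affine functions of $A$, so it is concave. The covariance operator $\int K_x\otimes K_x\,d\rho_X$ on $H_K$ is linear in $\rho_X$ and has the same nonzero spectrum as $T$. Jensen's inequality now gives (i).

For (ii), make the sets disjoint. On a set with base point $x_0$, compare $(g\cdot x)_+^k$ with $(g\cdot x)^k\mathbf 1\{g\cdot x_0>0\}$. They differ only when $g\cdot x$ and $g\cdot x_0$ have different signs. In that case the projection $\tilde g$ of $g$ onto a plane containing $x,x_0$ lies in sectors of total angle at most $\pi\Delta$, and $|g\cdot x|\le\Delta|\tilde g|$. The mean square difference is thus at most $C\Delta^{2k+1}$.

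Now use (7) and (8), with $B$ the orthogonal projection onto piecewise homogeneous polynomials of degree $k$. For the last claim, project onto the constants and use $\mathbb E((g\cdot x)_+^k-(g\cdot x_0)_+^k)^2\le C\Delta^2$. ∎

The next inequality is the source of the independence of $d$. It is a relative of the Nikolskii inequalities for shift-invariant spaces on the line [12,15]. Hadamard-product inequalities for similar matrices occur in the theory of magnitude (see [16] and its references).

**Lemma 4.3.** *Let $V$ be the span of $n$ distinct exponentials $\xi\mapsto e^{i\xi\cdot x_j}$, $x_j\in\mathbb R^d$. For $s>0$ put*
$$\Theta_s(\xi)=\sup_{0\ne F\in V}\frac{|F(\xi)|^2}{\mathbb E|F(\sqrt s\,g)|^2}.$$
*If $p\ge1$ is an integer and $0\le t\le s/p$, then $\mathbb E\,\Theta_s(\sqrt t\,g)^p\le n^p$.*

*Proof.* Take distinct points $z_1,\dots,z_R$ of a Euclidean space. For $A\succeq0$ let $G_A$ be the matrix with entries $\exp(-\frac12(z_i-z_j)^\top A(z_i-z_j))$. It is invertible when $A$ is. We first show that
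$$\operatorname{tr}(G_Y^{-1}G_U)\le R\qquad\text{if }0\preceq U\preceq Y\text{ and }Y\text{ is invertible}.\tag{9}$$
Put $A=(Y+U)/2$ and $B=(Y-U)/2$. Let $Q=\operatorname{diag}(e^{i\zeta\cdot z_j})$, where $\zeta$ is a centered Gaussian vector with covariance $B$. Since $Y=A+B$, we have $G_Y=\mathbb E\,QG_AQ^*$. Matrix inversion is operator convex, so
$$G_Y^{-1}\preceq\mathbb E\,QG_A^{-1}Q^*.$$
Also $\mathbb E\,Q^*G_UQ=G_{U+B}=G_A$. Hence $\operatorname{tr}(G_Y^{-1}G_U)\le\operatorname{tr}(G_A^{-1}G_A)=R$, which is (9).

Let $e(\xi)=(e^{i\xi\cdot x_j})_j$ and $\Gamma=(e^{-s|x_i-x_j|^2/2})_{i,j}$. Then $\Theta_s=e^*\Gamma^{-1}e$, and so
$$\Theta_s^p=(e^{\otimes p})^*(\Gamma^{\otimes p})^{-1}e^{\otimes p}.$$
Take for the $z$'s the $n^p$ points $(x_{j_1},\dots,x_{j_p})\in\mathbb R^{dp}$. Then $\Gamma^{\otimes p}=G_{sI}$. For $\xi=\sqrt t\,g$ we have $\mathbb E\,e^{\otimes p}(e^{\otimes p})^*=G_U$, where $U$ is the covariance of $(\xi,\dots,\xi)$. Since $U\preceq tpI\preceq sI$, (9) applies. ∎

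We pass from finite sets to arbitrary marginals by the determinantal identity of [17]. Write $\|u\|_*^2=\langle u,(T+\lambda)^{-1}u\rangle$.

**Lemma 4.4.** *Let $u$ be a random continuous function on the sphere and let $1\le p<\infty$. For a finite set $S$ put*
$$Z_S=\sup_{c\in\mathbb R^S}\frac{(\sum_{x\in S}c_xu(x))^2}{c^\top\mathbf K_Sc},$$
*where $0/0=0$. If $(\mathbb EZ_S^p)^{1/p}\le A|S|$ for every $S$, then $(\mathbb E\|u\|_*^{2p})^{1/p}\le A\,\mathcal N(\lambda)$ for all $\rho_X$ and $\lambda$.*

*Proof.* First let $\rho_X$ be the empirical measure of $x_1,\dots,x_n$, and let $\mathbf u=(u(x_i))_i$. For $S\subset\{1,\dots,n\}$ put
$$P(S)=\frac{(n\lambda)^{n-|S|}\det\mathbf K_S}{\det(\mathbf K+n\lambda I)}.$$
In the identity $\det(\mathbf K+n\lambda I)=\sum_S(n\lambda)^{n-|S|}\det\mathbf K_S$, replace $\mathbf K$ first by $\mathbf K+t\mathbf u\mathbf u^\top$ and then by $(1+t)\mathbf K$. Differentiating at $t=0$ gives
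$$\|u\|_*^2=\mathbf u^\top(\mathbf K+n\lambda I)^{-1}\mathbf u=\sum_SP(S)Z_S,\qquad\mathcal N(\lambda)=\sum_SP(S)|S|.$$
A singular $\mathbf K_S$ contributes nothing, because $Z_S<\infty$ forces $\mathbf u_S$ into its range. Minkowski's inequality proves the claim in this case.

For general $\rho_X$,
$$\|u\|_*^2=\sup_{h\in C(S^{d-1})}\big(2\langle h,u\rangle-\langle h,(T+\lambda)h\rangle\big).$$
This is lower semicontinuous under weak convergence of $\rho_X$. Empirical measures of independent draws converge weakly almost surely, so Fatou's lemma gives $(\mathbb E\|u\|_*^{2p})^{1/p}\le A\liminf_n\mathcal N_n(\lambda)$. Average over the draws, using Fatou's lemma again and Lemma 4.2(i). ∎

The last lemma avoids the logarithm that matrix concentration would cost. It corrects residuals with fresh samples, as in the golfing scheme [18] and in multilevel Monte Carlo approximation [19]. Here the levels run from fine to coarse.

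**Lemma 4.5.** *Let $0<\lambda\le1$, let $\lambda_j=2^j\lambda$, and let $J$ be the least index with $\lambda_J\ge1$. Suppose the numbers $B_j\ge1$ satisfy*
$$\int_{\{\tau_{\lambda_j}>B_j\}}\tau_{\lambda_j}\,d\sigma\le\frac14\qquad(0\le j<J).$$
*If $\Omega$ is uniformly random and $N\ge34\sum_{j<J}B_j$, then (4) holds.*

*Proof.* Choose disjoint blocks $I_j$ of $N_j=\lceil16B_j\rceil+\lfloor2^{-j}N/4\rfloor$ nodes. This is possible because $\sum N_j\le N$. Starting from $r_0=f$, define
$$h_j=(T+\lambda_j)^{-1}r_j,\qquad F_j=\frac1{N_j}\sum_{i\in I_j}\mathbf 1\{\tau_{\lambda_j}(w_i)\le B_j\}\langle h_j,\phi_{w_i}\rangle\phi_{w_i},\qquad r_{j+1}=Th_j-F_j.$$
Write $\|u\|_j^2=\langle u,(T+\lambda_j)^{-1}u\rangle$ and $E_j=\lambda_j\|r_j\|_j^2$. Thus $E_0=\mathcal A(f,\lambda)$.

Condition on the earlier blocks. We have $|\langle h_j,\phi_w\rangle|\,\|\phi_w\|_j\le\|r_j\|_j\tau_{\lambda_j}(w)$. So the mean of $r_{j+1}$ has $\|\cdot\|_j$-norm at most $\|r_j\|_j/4$. Its variance in this norm is at most $(B_j/N_j)\langle h_j,Th_j\rangle\le\|r_j\|_j^2/16$. Since $E_{j+1}\le2\lambda_j\|r_{j+1}\|_j^2$, we obtain
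$$\mathbb EE_j\le4^{-j}E_0 .$$

Let $F=\sum_{j<J}F_j$. The identity $r_j=\lambda_jh_j+F_j+r_{j+1}$ gives $f-F=\sum_{j<J}\lambda_jh_j+r_J$. Here $\|\lambda_jh_j\|^2\le E_j$, and $\|r_J\|^2\le2E_J$ because $T\preceq I$. By Minkowski's inequality, $\mathbb E\|f-F\|^2\le4E_0$.

Finally $N/N_j\le4\cdot2^j$ and $\lambda\langle h_j,Th_j\rangle\le2^{-j}E_j$. Therefore
$$\lambda\,\mathbb E\|F\|_\Omega^2\le\sum_{j<J}\frac N{N_j}\lambda\,\mathbb E\langle h_j,Th_j\rangle\le\frac{16}3E_0 .$$
Adding the two bounds proves (4). ∎

## 5. Proofs of the Theorems and Propositions

**Proof of Theorem 2.1.** Since $\tau_\lambda$ is continuous, it suffices to treat finite $p$. Write $\mathcal N=\mathcal N(\lambda)$. For a continuous function $\psi$ on $\mathbb R$ put
$$[\psi]=\Big(\mathbb E\,\big\|x\mapsto\psi(g\cdot x/\sqrt p)\big\|_*^{2p}\Big)^{1/2p}.$$
This quantity obeys the triangle inequality. We estimate it for monomials and for waves, and then decompose $t_+^k$.

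*Step 1: monomials.* Let $l\in\Lambda$. By Mehler's formula, $\mathbb E(g\cdot x)^l(g\cdot x')^l$ is a nonnegative combination of the kernels $(x\cdot x')^j$ with $j=l,l-2,\dots$. All these $j$ belong to $\Lambda$, and the coefficients sum to $\mathbb Eg_1^{2l}\le2^ll!$. By Lemma 4.1(i), this kernel is dominated by $C2^ll!(1+l)^{1+\nu}K$. Hence
$$\mathbb E\|(g\cdot x)^l\|_*^2\le C2^ll!(1+l)^{1+\nu}\mathcal N.$$
A polynomial $P$ of degree at most $l$ in $g$ satisfies $\|P\|_{L^{2p}}\le(2p-1)^{l/2}\|P\|_{L^2}$ [20, Chapter 5]. Apply this to each coordinate of $(T+\lambda)^{-1/2}(g\cdot x)^l$ in an orthonormal basis, and sum the squares by Minkowski's inequality. This gives
$$[t^l]\le C2^l\sqrt{l!}\,(1+l)^{(1+\nu)/2}\sqrt{\mathcal N}.\tag{10}$$

*Step 2: waves.* Let $\chi(t)=\cos(t-(k+1)\pi/2)$. We claim that
$$[\chi(r\,\cdot)]\le\min\{Cr^\nu\sqrt{\mathcal N},\ \lambda^{-1/2}\},\qquad r\ge1.\tag{11}$$
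The second bound holds because $|\chi|\le1$.

For the first, note that $\chi=\pm\cos$ for odd $k$ and $\chi=\pm\sin$ for even $k$. On the sphere we therefore have
$$K^{(s)}(x,x'):=\mathbb E\,\chi(\sqrt s\,g\cdot x)\chi(\sqrt s\,g\cdot x')=e^{-s}\sum_{l-k\text{ odd}}\frac{s^l}{l!}(x\cdot x')^l.$$
Let $\bar K$ be the average of $K^{(s)}$ over $s\in[r^2,2r^2]$. Its $l$-th coefficient is at most
$$r^{-2}(2r^2)^{1+\nu}\int_1^\infty\frac{e^{-s}s^{l-1-\nu}}{l!}\,ds\le Cr^{2\nu}(1+l)^{-1-\nu}.$$
So $\bar K\preceq Cr^{2\nu}K$ by Lemma 4.1(i).

Fix a finite set $S$. The functions $F_c(\xi)=\sum_{x\in S}c_x\chi(\xi\cdot x)$ lie in the span of the at most $2|S|$ exponentials with frequencies in $S\cup(-S)$. Let $\Theta_s$ be the function of Lemma 4.3 for this span, and let $\bar\Theta$ be its average over $s\in[r^2,2r^2]$. By definition, $c^\top\mathbf K^{(s)}_Sc\ge F_c(\xi)^2/\Theta_s(\xi)$. Averaging and using Jensen's inequality gives
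$$F_c(\xi)^2\le\bar\Theta(\xi)\,c^\top\bar{\mathbf K}_Sc\le Cr^{2\nu}\bar\Theta(\xi)\,c^\top\mathbf K_Sc .$$
For $\xi=rg/\sqrt p$, Lemma 4.3 and Minkowski's inequality give $\|\bar\Theta(\xi)\|_{L^p}\le2|S|$. Lemma 4.4, applied to $u(x)=\chi(\xi\cdot x)$, now proves (11).

*Step 3: the activation.* Define $\psi$ by
$$t_+^k=\psi(t)+\frac{k!}\pi\int_1^\infty\chi(rt)\,r^{-k-1}dr.\tag{12}$$
The integral converges uniformly. Differentiate $k+1$ times in the sense of distributions, using $\chi^{(k+1)}=\cos$. The Dirac masses cancel, and $\psi^{(k+1)}(t)=k!\sin t/(\pi t)$. Hence $\psi(t)=\sum_{l\in\Lambda}\psi_lt^l$ with $|\psi_l|\le C/l!$, and (10) gives $[\psi]\le C\sqrt{\mathcal N}$.

Put $R=(\lambda\mathcal N)^{-1/(2k+1)}\ge1$. By (11) and (12),
$$[t_+^k]\le C\sqrt{\mathcal N}\Big(1+\int_1^Rr^{-1/2}dr\Big)+C\lambda^{-1/2}R^{-k}\le C\sqrt{\mathcal NR}.$$
Note that $\mathcal NR=W(\mathcal N,\lambda)$.

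*Step 4: return to the sphere.* By homogeneity and (7),
$$\|\tau_\lambda\|_{L^p(\sigma)}=a^2p^k\,\frac{\mathbb E|g|^{2k}}{\||g|^{2k}\|_{L^p}}\,[t_+^k]^2 .$$
The fraction is at most $1$. It is also at most $C(d/p)^k$, because $\mathbb E|g|^{2k}\le Cd^k$ and $\|g_1^{2k}\|_{L^p}\ge cp^k$. This proves (2). ∎

**Proof of Theorem 2.2.** If $B\ge e\|\tau\|_{L^p(\sigma)}$, Markov's inequality gives
$$\sigma\{\tau>B\}\le e^{-p},\qquad\int_{\{\tau>B\}}\tau\,d\sigma\le Be^{-p}.\tag{13}$$
Let $C_0\ge1$ be the constant in (2).

(i) Take $p=\lceil\log N\rceil$ and $B_j=eC_0\min(p,d)^kW(D,2^j\lambda)$. These numbers decrease geometrically, so (3) implies $N\ge34\sum B_j$. Since $\mathcal N(2^j\lambda)\le D$, (2) and (13) bound the integrals in Lemma 4.5 by $B_j/N\le1/4$. That lemma gives (4).

(ii) We use the operator Bernstein inequality [21,22] in the following form. Let $X_i$ be independent copies of an operator $X$ with $0\preceq X\preceq BI$, $\mathbb EX\preceq I$ and $\operatorname{tr}\mathbb EX\le D$, where $D\ge1$. If $N\ge C\varepsilon^{-2}B\log(2D/\delta)$, then $\|N^{-1}\sum X_i-\mathbb EX\|\le\varepsilon/2$ with confidence $1-\delta/2$.

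Take $p=\lceil\log(2N/\delta)\rceil$ and $B=eC_0\min(p,d)^kW(D,\lambda)$. Put $v_i=(T+\lambda)^{-1/2}\phi_{w_i}$ and $X_i=\mathbf 1\{\|v_i\|^2\le B\}\,v_i\otimes v_i$. By (13), no term is truncated with confidence $1-\delta/2$, and truncation changes the mean by at most $B/N\le\varepsilon/2$. So with confidence $1-\delta$,
$$\|(T+\lambda)^{-1/2}(T_\Omega-T)(T+\lambda)^{-1/2}\|\le\varepsilon .$$
This is (5). ∎

**Proof of Theorem 2.3.** In this proof constants may depend on $d$. Put $q=d-1$.

*Upper bound.* Let $\Phi v=\int v(w)\phi_w\,d\sigma(w)$. Since $T=\Phi\Phi^*$, we have $\|\Phi v\|_*\le\|v\|_{L^2(\sigma)}$.

The smoothly filtered means of order $n$ on the sphere reproduce polynomials of degree $n$, have degree at most $2n$, and are uniformly bounded on $C(S^{d-1})$ [23, Section 2.6]. Let $v$ be their kernel centered at $w$. Then $\|v\|_{L^2(\sigma)}^2\le Cn^q$, and Jackson's theorem for $t_+^k$ gives $\|\phi_w-\Phi v\|_\infty\le Cn^{-k}$. Thus $\tau_\lambda(w)\le C(n^q+n^{-2k}/\lambda)$. Optimizing in $n$ gives $\tau_\lambda\le C\lambda^{-q/(q+2k)}$.

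Together with (2), this bounds $\sup\tau_\lambda$ by a constant times the right side of (6). That expression decreases geometrically along $2^j\lambda$, so Lemma 4.5 gives the upper bound.

*Lower bound.* We put the data on a thin plate and construct a test function that is seen almost only by neurons whose kinks run along the plate.

Let $L\ge1$ be an integer and $0<\Delta\le1/L$. Let $\rho_X$ be the law of
$$x=\frac{(1,u)}{\sqrt{1+|u|^2}},\qquad u=(\Delta v_1,L\Delta v'),$$
where $v=(v_1,v')$ is uniform on $[-1,1]^q$. Fix a nonzero $b\in C_c^\infty((-1,1)^q)$ and put $h(x)=(1+|u|^2)^{k/2}\partial_1^{k+q}b(v)$. Then $\|h\|\le C$. For $g=(g_0,g_1,g')$,
$$\int h(x)(g\cdot x)_+^k\,d\rho_X=\Delta^kG_0(g_0/\Delta,g_1,Lg'),$$
where, with $\zeta=(\zeta_1,\zeta')\in\mathbb R^q$,
$$G_0(\zeta_0,\zeta)=2^{-q}\int\partial_1^{k+q}b(v)\,(\zeta_0+\zeta\cdot v)_+^k\,dv .$$

The continuous function $G_0$ does not depend on $L$ or $\Delta$. It is not identically zero, by injectivity of the Radon transform. It vanishes for $|\zeta_0|>\sqrt q|\zeta|$, since the neuron is then a polynomial of degree at most $k$ on the cube.

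On functions of $\zeta\cdot v$, the derivative $\partial_1$ acts as $\zeta_1/|\zeta|$ times the derivative in the direction $\zeta/|\zeta|$. Moving the $k+q$ derivatives onto the neuron and back gives
$$|G_0(\zeta_0,\zeta)|\le C|\zeta_1|^{k+q}|\zeta|^{-q}\,\mathbf 1\{|\zeta_0|\le\sqrt q|\zeta|\}.$$
Hence $\int G_0^2\,d\zeta_0\,d\zeta'\le C|\zeta_1|^{2k+q}$, and $G_0^2e^{-\zeta_1^2/2}$ is integrable on $\mathbb R^d$.

Put $\eta=\Delta^{2k+1}L^{1-q}$ and fix a small $\varepsilon>0$. Let $E$ be the cone $\{|g_0|/\Delta+L|g'|\le A|g_1|\}$. Pass to Gaussian integrals by (7) and substitute $(\zeta_0,\zeta)=(g_0/\Delta,g_1,Lg')$. By dominated convergence we can choose $A=A(\varepsilon)$ so that
$$\langle h,Th\rangle\ge c\eta,\qquad\int_{w\notin E}\langle h,\phi_w\rangle^2d\sigma\le\varepsilon\eta,\qquad\sigma(E)\le C_\varepsilon\Delta L^{1-q}.\tag{14}$$

We may assume $\lambda\le\varepsilon$, since otherwise $N^*\ge1$ suffices. Determine $\Delta$ by $\varepsilon\eta=\lambda$. The condition $L\Delta\le1$ then reads $L^{q+2k}\le\varepsilon/\lambda$. The plate splits into $L^{q-1}$ sets of diameter at most $C\Delta$, so Lemma 4.2(ii) gives $\mathcal N(\lambda)\le C_\varepsilon L^{q-1}$.

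Let $D_0=C_\varepsilon$, and take the largest $L$ with $L^{q+2k}\le\varepsilon/\lambda$ and $C_\varepsilon L^{q-1}\le D$. By (14), $1/\sigma(E)\ge c_\varepsilon W(L^{q-1},\lambda)$. This is comparable to the right side of (6).

Suppose that $N\sigma(E)\le1/4$. Rotate the whole construction by a uniformly random orthogonal matrix, independent of $\Omega$. By (14) and Markov's inequality, with probability at least $1/2$ no node lies in $E$ and $\langle h,T_\Omega h\rangle\le4\lambda$. On this event, for $f=(T+\lambda)h$, the Cauchy–Schwarz inequality gives
$$\frac{\mathcal A_\Omega(f,\lambda)}{\mathcal A(f,\lambda)}\ge\frac{\langle h,(T+\lambda)h\rangle}{\langle h,(T_\Omega+\lambda)h\rangle}\ge\frac c\varepsilon,$$
with $c$ independent of $\varepsilon$. If $\varepsilon<c/20$, then (4) fails for some rotation. Hence $N^*>1/(4\sigma(E))$. ∎

**Proof of Proposition 3.1.** We adapt the leave-one-out argument used for truncated least squares in [24]. Draw $n=m+1$ observations and put
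$$H=\mathbf K_\Omega(\mathbf K_\Omega+\lambda mI)^{-1},\qquad \mathbf f=(f_\rho(x_i))_i,\qquad \xi_i=y_i-f_\rho(x_i).$$
The estimator trained without the $i$-th observation takes the value $\sum_{j\ne i}H_{ij}y_j/(1-H_{ii})$ at $x_i$. Its error there is
$$\frac{((H-I)\mathbf f)_i+\sum_{j\ne i}H_{ij}\xi_j}{1-H_{ii}}.$$
Truncation does not increase this error, and it makes its square at most $4M^2$. At most $2\operatorname{tr}H$ indices have $H_{ii}>1/2$. Also $\operatorname{tr}H^2\le\operatorname{tr}H$. Given the inputs and $\Omega$, the expected sum of the $n$ squared truncated errors is therefore at most
$$4|(I-H)\mathbf f|^2+12M^2\operatorname{tr}H .$$

For every $F\in H_\Omega$,
$$|(I-H)\mathbf f|^2\le\sum_i(f_\rho(x_i)-F(x_i))^2+\lambda m\|F\|_\Omega^2 .$$
So the mean of $|(I-H)\mathbf f|^2$ is at most $n\,\mathbb E\mathcal A_\Omega(f_\rho,\lambda)$. Applying Lemma 4.2(i) first to the nodes and then to the inputs gives $\mathbb E\operatorname{tr}H\le\mathcal N(\lambda m/n)\le(n/m)\mathcal N(\lambda)$. Divide by $n$ and use exchangeability. ∎

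**Proof of Theorem 3.1.** The error is at most $4$, so we may assume $\lambda\le1$. With $D=2\lambda^{-\gamma}$ we have $W(D,\lambda)\le2\lambda^{-\alpha}$, so the choice of $\lambda$ ensures (3). Proposition 3.1 and (4) bound the error by $40\lambda^\beta+24\lambda^{-\gamma}/m\le64\lambda^\beta$. ∎

**Proof of Theorem 3.2.** Constants now depend on $k,\beta,\gamma$.

*The distributions.* Let $n$ be large and $q=\lceil16\log n\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $z_1,\dots,z_n\in\mathbb R^q$ with $z_i\cdot z_j\le1/2$ for $i\ne j$. Put
$$\Delta=c_1n^{-(1-\gamma)/(2\nu\gamma)},\qquad x_i=(\sqrt{1-\Delta^2},\ \Delta z_i)\in S^q\subset S^{d-1}.$$
Both choices of $n$ made below satisfy $q+1\le d$. Let $\rho_X$ be uniform on these points.

For small $c_1$, Lemma 4.2(ii) and the bound $\mathcal N\le n$ give
$$\mathcal N(\lambda)\le(q+1)^k+n^{1-\gamma}(C\Delta^{2\nu}/\lambda)^\gamma\le(q+1)^k+\lambda^{-\gamma}.$$
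For large $n$ this is at most $2\lambda^{-\gamma}$ whenever $\lambda\le C\Delta^2$. For $\lambda>C\Delta^2$ the same lemma gives $\mathcal N(\lambda)\le2$. So the condition on $\mathcal N$ holds.

Since $|x_i\pm x_j|\ge\Delta$, Lemma 4.1(ii) gives
$$T\succeq\lambda_0I,\qquad\lambda_0=cn^{-1/\gamma}(\log n)^{-\nu}.$$
Put $\theta=\lambda_0^{\beta/2}$. For signs $s_1,\dots,s_n$, let $y\in\{-1,1\}$ have conditional mean $\theta s_i$ at $x_i$. Then
$$\mathcal A(f_\rho,\lambda)\le\theta^2\min(1,\lambda/\lambda_0)\le\lambda^\beta .$$
All these distributions and their rotations belong to $\mathcal P_d(\beta,\gamma)$.

Choose the signs and the rotation independently and uniformly. Call an index $i$ *wrong* if $\mathbf 1\{\hat f(x_i)>0\}\ne\mathbf 1\{s_i=1\}$. Truncation does not affect this property, and each wrong index contributes at least $\theta^2/n$ to the squared error. It therefore suffices to find, for each term of the bound, an $n$ for which a fixed fraction of the indices is wrong on average.

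*The term in $m$.* Take $n=\lceil C_1m^{\gamma/(\beta+\gamma)}\rceil$ with $C_1$ large. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cm\theta^2/n\le1/2$. By Pinsker's inequality, each index is wrong with probability at least $1/4$. The mean error is at least
$$\theta^2/4\ge cm^{-\beta/(\beta+\gamma)}(\log m)^{-\nu\beta}.$$

*The term in $N$.* Take $n=\lceil C_1(N\log N)^{\gamma/\alpha}\rceil$ with $C_1$ large. Write $g=(g_0,g')\in\mathbb R\times\mathbb R^q$. The numbers $g\cdot x_i$ can take both signs only if $|g_0|\le2\Delta|g'|$. So, under the random rotation, a given node separates the points with probability at most $C\Delta\sqrt q$.

Since $n/\Delta=n^{\alpha/\gamma}/c_1$, the expected number of separating nodes is at most $n/1000$. With probability at least $1/2$ there are at most $n/500$ of them. Every other neuron agrees on the points with a homogeneous polynomial of degree $k$ in $q+1$ variables. The networks then restrict to a linear space of dimension at most
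$$1+(q+1)^k+n/500\le n/100,$$
and this space does not depend on the signs.

The positivity sets of a linear space have VC dimension at most the dimension of the space. By Sauer's lemma there are at most $(100e)^{n/100}$ of them. By Hoeffding's inequality, each yields fewer than $n/4$ wrong indices with probability at most $e^{-n/8}$. For large $n$ the product of these two numbers is below $1/2$.

So with probability at least $1/4$, every network has at least $n/4$ wrong indices. The mean error is at least
$$\theta^2/16\ge cN^{-\beta/\alpha}(\log N)^{-C}.$$
The larger of the two lower bounds is at least half their sum, and the theorem follows. ∎
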